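# Nearly Matching Bounds on the Worst-Case Noise Tolerated by Sparse Component Analysis of Underdetermined Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that $m$ sensors observe $n>m$ sources, of which $k$ are active at a time, where $2\le k<m$. We show that the largest relative level of worst-case noise at which a mixing matrix can remain identifiable is $\binom nk^{-1/(m-k)}$, up to a factor polynomial in $m$ and logarithmic in $n$. For fixed $m$ the factor is constant. Above this range, a single matrix fits every data set. Below it, a random mixing matrix is, with high probability, stably identifiable among all matrices of its size. In particular, for $n=2m$ and $k=m-1$ the tolerable noise is $4^{-m}$, up to polynomial factors.**

***Index Terms*—Blind source separation (BSS), identifiability, noise, sparse component analysis (SCA), underdetermined mixtures.**

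## I. Introduction

In sparse component analysis, a data matrix is modeled as

$$X=AS+E,\qquad A\in\mathbb R^{m\times n},\quad S\in\mathbb R^{n\times N},$$

where each column of $S$ has at most $k$ nonzero entries and $E$ is noise. For $E=0$, Georgiev, Theis, and Cichocki [1] identify $A$ from the hyperplanes that contain the data. They allow any number of sources and the largest possible sparsity level, $k=m-1$. They also remark that their method withstands small noise. This letter determines how small the noise has to be.

Unless stated otherwise,

$$2\le k<m<n,\qquad q=m-k,\qquad M=\binom nk ,$$

so that $M\ge n^2/4$. All mixing matrices have nonzero columns. We write $C$ for absolute constants and $C_m$ for constants depending only on $m$.

Let $\rho(a,b)$ be the sine of the angle between the lines spanned by $a$ and $b$. It is a metric on lines. Put

$$\operatorname{sep}(A)=\min_{i\ne j}\rho(a_i,a_j),\qquad \Delta(A,B)=\min_\sigma\max_j\rho(b_j,a_{\sigma(j)}),$$

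where $\sigma$ runs over permutations. A matrix $B$ *$\varepsilon$-fits* a vector $x$ if $\|x-Bz\|\le\varepsilon\|x\|$ for some $k$-sparse $z$.

The *noise margin* $\varepsilon_k(A)$ is the supremum of the numbers $\varepsilon$ with the following property: every $m\times n$ matrix $B$ that $\varepsilon$-fits all $k$-sparse mixtures $As$ satisfies $\Delta(A,B)<\operatorname{sep}(A)/2$. It is zero if there is no such number. Beyond the margin, even fitting unlimited data does not single out the columns of $A$.

We prove two bounds. First, **every** $A$ satisfies

$$\varepsilon_k(A)\le\min\{m^C(\ln n)^{1/q},\,C_m\}\;M^{-1/q}.\tag{1}$$

Second, call $A$ *random* if its columns are independent and uniform on the unit sphere. For any $\lambda\ge\max(m,1000)$, a random $A$ satisfies

$$\varepsilon_k(A)\ge\lambda^{-170}M^{-1/q}\tag{2}$$

with probability at least $1-1/\lambda$. Below the level (2), the error in every column is linear in the noise, and polynomially many suitably drawn samples suffice. The exponents of $m$ and $\lambda$ have not been optimized.

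The closest stability theorem is that of Garfinkle and Hillar [2]. It also allows arbitrary competing matrices. However, it requires the columns in the union of any two of its supports to be independent, which forces $2k\le m$ when all supports are used. Peng, Kleinberg, and Garg [3] assume a lower restricted isometry bound of order $2k$ for both matrices. The noise guarantees in [4] and [5] are local. To our knowledge, the order of the margin was not known, and no quantitative global guarantee of this kind covered the underdetermined case $k=m-1$. Cohen and Gillis [6] showed that the $m$ points per hyperplane used in [1] can be insufficient in special position, so we work with all mixtures or with random samples.

The quantity $M^{-1/q}$ is known from volume bounds for sparse approximation [7], [8]. Mulayoff and Michaeli [8] also construct matrices that fit every vector. Their construction is stated for $k\le m/3$ and has the optimal exponent of $n$ when $k$ divides $m$. To prove (1), we attain the volume bound, up to the factor in (1), for all $k$.

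## II. Blind Source Separation in Noise

A *support* is a $k$-subset of $\{1,\dots,n\}$. For an index set $I$, let $V_I$ be the span of the corresponding columns of $A$. For a support $I$, let $\nu_I$ be the uniform probability measure on the unit sphere of $V_I$. Let $\nu$ be the average of these $M$ measures. We write $d$ for Euclidean distance and put

$$g(V,W)=\max\{d(x,W):x\in V,\ \|x\|=1\}.$$

This quantity is symmetric for subspaces of equal dimension, and it equals $1$ if $\dim W<\dim V$.

Fix $r>0$ and $K\ge1$. A unit vector $x\in V_I$ is *clear* if $d(x,V_{I'})>r$ for every support $I'\ne I$. A support $I$ is *good* if its clear points have $\nu_I$-measure at least $3/4$ and $d(a_l,V_I)>r$ for all $l\notin I$.

We assume that $A$ has unit columns, that any $k$ of them are independent, and that the following conditions hold:

B1) at most $M/(100n)$ supports are not good;

B2) if $0<\theta\le r$ and a unit vector $b$ lies within $\theta$ of $V_I$ for at least $(k-0.1)M/n$ supports $I$, then $\rho(b,a_i)\le K\theta$ for some $i$.

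For comparison with B2), each column of $A$ belongs to $kM/n$ supports.

### A. Matrix Identification

*1) Deterministic Case:*

**Theorem 1 (Stable Identifiability Conditions):** Assume B1) and B2), and let $0<\varepsilon\le r/(180kK)$. If an $m\times n$ matrix $B$ $\varepsilon$-fits all points outside a set of $\nu$-measure at most $1/(400n)$, then $\Delta(A,B)\le60kK\varepsilon$.

As in [1] and [2], we match subspaces first and columns afterwards. A pigeonhole argument inside each $V_I$ would lose a factor $M$. We avoid this loss by bounding how much one subspace can fit in all the $V_I$ together.

*Proof:* Put $\theta=60k\varepsilon$, so that $r\ge3K\theta\ge360\varepsilon$.

*Step 1: Packing.* Let $W$ be a $k$-dimensional subspace with $g_I:=g(V_I,W)>\theta$ for every support $I$. Let $X_I$ be the set of clear points of $V_I$ within $\varepsilon$ of $W$. We claim that

$$\sum_I\nu_I(X_I)\le1/4.\tag{3}$$

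Let $U_I:V_I\to W$ be the isometry that matches principal vectors. Let $v_I\in V_I$ be the principal vector belonging to the largest principal angle. Since $1-\cos\phi\le\sin^2\phi$ on $[0,\pi/2]$, every $x\in V_I$ satisfies

$$\|U_Ix-x\|\le\sqrt2\,d(x,W),\qquad g_I|\langle x,v_I\rangle|\le d(x,W).$$

Put $Y_I=\{tx:x\in X_I,\ 1-1/k\le t\le1\}$. Consider the sets

$$U_I\bigl(Y_I+3j\varepsilon v_I/g_I\bigr),\qquad j=0,\dots,19.$$

They all lie in the ball of radius $1+1/k$ in $W$. For fixed $I$ they are disjoint, because $|\langle x,v_I\rangle|\le\varepsilon/g_I$ on $Y_I$.

They are also disjoint for $I\ne I'$. Suppose that $U_I(x+\tau v_I)=U_{I'}(x'+\tau'v_{I'})$ is a common point, with the indices named so that $g_{I'}\le g_I$. The vector $y=U_{I'}^{-1}U_Ix$ lies in $V_{I'}$, and $\|y-x'\|\le\tau+\tau'$. Hence

$$d(y,W)\le\varepsilon+g_{I'}(\tau+\tau')\le115\varepsilon .$$

It follows that $\|x-y\|\le116\sqrt2\,\varepsilon<r/2$. This is impossible, since $x/\|x\|$ is clear and $\|x\|\ge1/2$.

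Normalize volume so that the unit ball has volume $1$. Then $Y_I$ has volume at least $(1-1/e)\nu_I(X_I)$. Therefore $20(1-1/e)\sum_I\nu_I(X_I)\le(1+1/k)^k\le e$, which gives (3).

*Step 2: Subspaces.* For each support $J$, choose a $k$-dimensional subspace $W_J$ containing the columns $b_j$, $j\in J$. Say that $J$ is *attached* to $I$ if $g(V_I,W_J)\le\theta$. In that case $W_J$ is farther than $\theta$ from every clear point of every other $V_{I'}$, since $2\theta<r$. In particular, $J$ is attached to no other good support.

Let $\mathcal G$ consist of the good supports $I$ for which $B$ fits a set of $\nu_I$-measure at least $3/4$. Then $D:=M-|\mathcal G|\le M/(50n)$. Suppose that $u$ members of $\mathcal G$ have no attached $J$. For each of the other members, choose an attached $J$ as its *partner*. These partners are distinct, so at most $D+u$ sets $J$ are attached to nothing.

On each of the $u$ remaining supports, the clear and fitted points have measure at least $1/2$. Only sets $J$ attached to nothing can fit these points. By (3), $u/2\le(D+u)/4$, so $u\le D$. Thus all but at most $M/(25n)$ sets $J$ have a partner.

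*Step 3: Columns.* Normalize the columns of $B$. Each $b_j$ lies within $\theta$ of $V_I$ for at least $kM/n-M/(25n)$ supports $I$. By B2), $\rho(b_j,a_{\sigma(j)})\le K\theta$ for some index $\sigma(j)$.

If $J\ni j$ has partner $I$, then $d(a_{\sigma(j)},V_I)\le(K+1)\theta\le r$. Since $I$ is good, $\sigma(j)\in I$.

Suppose that $\sigma(j)=\sigma(j')$ for some $j\ne j'$. The sets $J$ meeting $\{j,j'\}$ then have at most $\binom{n-1}{k-1}$ partners. But the number of these sets is $\binom{n-1}{k-1}+\binom{n-2}{k-1}$, and

$$\binom{n-2}{k-1}=\frac{k(n-k)}{n(n-1)}M\ge\frac Mn .$$

This contradicts Step 2, so $\sigma$ is a permutation. ■

*2) Random Case:* From now on, $\lambda\ge\max(m,1000)$.

Let $V$ be a uniformly random subspace of codimension $c$ in $\mathbb R^p$, where $p\le m$, and let $x$ be a unit vector. Then $d(x,V)^2$ has the law $\mathrm{Beta}(c/2,(p-c)/2)$, and [9, Lemma 2.2] gives

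$$\mathbb P\{d(x,V)\le t\}\le(\sqrt{ep}\,t)^c\le(\lambda t)^c.\tag{4}$$

The same holds if $V$ is fixed and $x$ is uniform. We use two consequences.

Suppose that $\dim U<k$ and $d(x,U)\ge h$. Complete $U$ to a $k$-dimensional space $V$ with independent uniform vectors. Applying (4) in $U^\perp$ gives

$$\mathbb P\{d(x,V)\le t\}\le(\lambda t/h)^q.\tag{5}$$

Next, for any subspace $W$ there is a unit vector $v\in V_I$ such that $d(x,W)\ge g(V_I,W)|\langle x,v\rangle|$ on $V_I$. Hence

$$\nu_I\{x:d(x,W)\le t\}\le\lambda t/g(V_I,W).\tag{6}$$

**Theorem 2 (Stable Identifiability of Random Matrices):** With probability at least $1-1/\lambda$, a random $A$ satisfies $\operatorname{sep}(A)>2r$, B1), and B2), where

$$r=\lambda^{-60}M^{-1/q},\qquad K=\lambda^{107}.$$

On this event, Theorem 1 applies to every $0<\varepsilon\le\lambda^{-170}M^{-1/q}$ and gives $\Delta(A,B)\le\lambda^{109}\varepsilon<r$. In particular, (2) holds.

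*Proof:* Call $n$ *large* if $n>\lambda^{50q}$, and *small* otherwise.

*Step 1: Separation.* Put $s_0=\lambda^{-3}n^{-2/(q+1)}$. Since $m-1\ge q+1$, (4) gives

$$\mathbb P\{\operatorname{sep}(A)\le s_0\}\le n^2(\lambda s_0)^{q+1}\le\lambda^{-4}.$$

Using $M\ge n^2/4$ and $e^{-t}\le1/t$, we also have

$$r/s_0\le4\lambda^{-57}n^{-2/(q(q+1))}\le\lambda^{-54}/\ln n.\tag{7}$$

*Step 2: Condition B1).* Fix a support $I$ and condition on its columns. We show that $I$ fails to be good with probability at most $\lambda^{-4}/n$. By Markov's inequality, B1) then fails with probability at most $100\lambda^{-4}$.

Some other column lies within $r$ of $V_I$ with probability at most $n(\lambda r)^q\le4\lambda^{-59}/n$.

By (6), the points within $\lambda^{-3}$ of some $V_{I\setminus\{i\}}$ have measure at most $k\lambda^{-2}\le1/16$. By (5), any other point lies within $r$ of a given $V_{I'}$, $I'\ne I$, with probability at most $\lambda^{-56q}/M$. At most $k^2M/n$ supports meet $I$. Hence these supports capture further measure exceeding $1/16$ with probability at most $16\lambda^{-54}/n$.

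It remains to treat the supports disjoint from $I$. For a set $Q$ disjoint from $I$, define

$$f(Q)=\nu_I\{x:d(x,V_J)\le r\text{ for some support }J\supseteq Q\text{ disjoint from }I\}.$$

It suffices to prove

$$\mathbb P\{f(\emptyset)>1/8\}\le\lambda^{-5}/n.\tag{8}$$

For small $n$, this follows from $\mathbb Ef(\emptyset)\le\lambda^{-59q}\le\lambda^{-9}/n$.

For large $n$, we control all the $f(Q)$ together, in the spirit of Kim and Vu [10]. Put

$$L=\lceil2\ln n\rceil,\qquad T=4kL,\qquad\tau_j=T^{-j}/8.$$

With $z=n^{1/q}>\lambda^{50}$, we have $T\le12\lambda^2\ln z\le\lambda^3z^{1/25}\le z^{1/10}$. Thus $T^q\le n^{1/10}$, and also $k\le n^{1/50}$.

Call $Q$ *critical* if it is maximal under inclusion subject to $f(Q)\ge\tau_{|Q|}$. The event in (8) implies that a critical set exists. Fix $Q$ and put $j=|Q|$.

Suppose first that $j<k$. Draw independent points $x_1,\dots,x_L$ from $\nu_I$. Call the draw *successful* if there are supports $J_1,\dots,J_L\supseteq Q$, disjoint from $I$, such that the sets $J_t\setminus Q$ are pairwise disjoint and

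$$d(x_t,V_Q)\ge\tau_j/(4\lambda),\qquad d(x_t,V_{J_t})\le r\qquad(1\le t\le L).$$

If $Q$ is critical, choose the $J_t$ one after another. At each stage, fewer than $kL$ indices $l\notin Q$ have been used, and each has $f(Q\cup\{l\})<\tau_{j+1}$. By (6), the admissible points $x_t$ have measure at least

$$\tau_j-\tau_j/4-kL\tau_{j+1}=\tau_j/2.$$

So, whenever $Q$ is critical, the draw succeeds with probability at least $(\tau_j/2)^L$.

On the other hand, condition only on the points and on the columns in $I\cup Q$. At most $M(k/n)^j$ supports contain $Q$. By (5) and the disjointness of the sets $J_t\setminus Q$, success has probability at most $[M(k/n)^j(4\lambda^2r/\tau_j)^q]^L$. Dividing the two bounds gives

$$\mathbb P\{Q\text{ is critical}\}\le\left[16(32\lambda^{-58})^q\left(\frac{kT^{q+1}}n\right)^j\right]^L\le(e^{-1}n^{-j/2})^L\le n^{-2-j}.$$

The sum over all $Q$ with $|Q|<k$ is at most $k/n^2$.

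Now suppose that $j=k$. If $Q$ is critical, (6) gives $g(V_I,V_Q)\le8\lambda T^kr$. Two prescribed columns in $Q$ then lie within this distance of $V_I$. By (4), this has probability at most $(8\lambda^2T^kr)^{2q}\le n^{k/5}/M^2$. The sum over $Q$ is at most $n^{k/5}(k/n)^k\le n^{-3/2}$. This proves (8).

*Step 3: Condition B2) for small $n$.* Put $\eta=\lambda^{-105}$. Call $I$ *sound* if

$$d(a_i,V_{(I\setminus\{i\})\cup\{l\}})\ge\eta\qquad\text{for all }i\in I,\ l\notin I.$$

A support is unsound with probability at most $kn(\lambda\eta)^q\le\lambda^{-3}/n$. Except with probability $4\lambda^{-3}$, therefore, at most $M/(4n)$ supports are unsound.

Let $b$ be a unit vector with $\rho(b,a_i)>K\theta$ for all $i$, and put $\mathcal R=\{I:d(b,V_I)\le\theta\}$. For a sound $I\in\mathcal R$, write $b=\sum_{i\in I}c_ia_i+w$ with $\|w\|\le\theta$. If $I\setminus\{i\}$ lies in another member of $\mathcal R$, then $|c_i|\le2\theta/\eta$. This cannot happen for $k-1$ indices $i$, because $b$ would then lie within $2k\theta/\eta\le K\theta$ of the line of the remaining column.

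Thus every sound member of $\mathcal R$ has two $(k-1)$-subsets that lie in no other member. Each such subset lies in $n-k$ nonmembers, and each nonmember has $k$ subsets of size $k-1$. If $R$ is the number of sound members, it follows that $2R(n-k)\le k(M-R)$. Using $k(n-k)\ge n-1$, we obtain

$$R\le\frac{kM}{2n-k}\le\left(k-\frac12\right)\frac Mn.$$

Hence $|\mathcal R|\le(k-1/4)M/n$, which proves B2).

*Step 4: Condition B2) for large $n$.* Each of the next two statements fails with probability at most $1/n$.

i) No unit vector lies within $r$ of $L'=\lceil2m^2\ln n\rceil$ subspaces with pairwise disjoint supports.

Indeed, the sphere has an $r$-net of size at most $(3/r)^m\le n^{m(m+1)}$. A given net point lies within $2r$ of $L'$ such subspaces with probability at most $[M(2\lambda r)^q]^{L'}\le n^{-2m^2}$.

ii) For every $i$, every unit vector $v\perp a_i$, and every $t>0$, the fraction of supports $I\ni i$ with $d(v,V_I)\le t$ is at most $\lambda t+2n^{-1/3}$.

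To see this, fix $a_i$, $v$, and $t$. The fraction is a U-statistic of order $k-1$ in the other $n-1$ columns, with kernel in $[0,1]$. By (5), its mean is at most $\lambda t$. By Hoeffding's inequality [11], it exceeds its mean by $\delta$ with probability at most $\exp(-2\lfloor(n-1)/(k-1)\rfloor\delta^2)$. For $\delta=n^{-1/3}$, this is at most $\exp(-n^{1/3}/k)\le n^{-3m-1}$.

Take a union bound over $i$, over a $1/n$-net of vectors $v$, and over $t\in\{1/n,2/n,\dots,1\}$. There are at most $n^{3m}$ choices. Rounding to these choices adds at most $2\lambda/n\le n^{-1/3}$, which proves ii).

Now let $b$ satisfy the hypothesis of B2), and define $\mathcal R$ as in Step 3. Put $u_i=\rho(b,a_i)$ and $u=\min_iu_i$. We may assume that $u>0$. By i), some set of at most $kL'\le\lambda^4\ln n$ indices meets every member of $\mathcal R$.

Apply ii) to the normalized component of $b$ orthogonal to $a_i$. It shows that $\mathcal R$ contains at most a fraction $\lambda\theta/u_i+2n^{-1/3}$ of the supports through $i$. By Step 1, all but at most one of the $u_i$ are at least $s_0/2$. Using (7), we obtain

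$$\frac34\le\frac{|\mathcal R|}{kM/n}\le\frac{\lambda\theta}u+\lambda^4\ln n\left(\frac{2\lambda r}{s_0}+2n^{-1/3}\right)\le\frac{\lambda\theta}u+\frac14.$$

Thus $u\le2\lambda\theta$, which proves B2). For both small and large $n$, the failure probabilities sum to less than $1/\lambda$. ■

### B. Finitely Many Samples

**Corollary 1 (Identification From Noisy Samples):** Let $A$ and $\varepsilon$ satisfy the assumptions of Theorem 1. Draw $N\ge Cn^2mk\ln^2n$ independent points $y_t$ from $\nu$. With probability at least $1-1/n$, the following holds for all data $x_t$ with $\|x_t-y_t\|\le\varepsilon/2$. If an $m\times n$ matrix $B$ has $k$-sparse codes $z_t$ with $\|x_t-Bz_t\|\le\varepsilon/2$ for all $t$, then $\Delta(A,B)\le60kK\varepsilon$.

*Proof:* Such a matrix $\varepsilon$-fits every $y_t$. Let $G$ denote the Gram determinant. A unit vector $y$ is fitted exactly when some $J$ with $|J|\le k$ satisfies $G(B_J)>0$ and $G(B_J,y)\le\varepsilon^2G(B_J)$.

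This condition involves $s\le2(n+1)^k$ polynomial inequalities of degree at most $h=2k+2$, with $p=mn$ parameters. By [12], the class of fitted sets has Vapnik–Chervonenkis dimension $v\le2p\log_2(8ehs)=O(mnk\ln n)$.

By [13], $C\gamma^{-1}(v\ln(1/\gamma)+\ln(1/\delta))$ samples ensure, with probability at least $1-\delta$, that every set of the class containing them has measure at least $1-\gamma$. Take $\gamma=1/(400n)$ and $\delta=1/n$, and apply Theorem 1. ■

## III. SCA of Arbitrary Data

Following [8], call $B$ *$\varepsilon$-universal* if it $\varepsilon$-fits every vector in $\mathbb R^m$. Every rotation of such a matrix is again $\varepsilon$-universal. Given $A$, choose a rotation for which $\rho(b_1,a_1)=\operatorname{sep}(A)/2$. The triangle inequality gives $\Delta(A,B)\ge\operatorname{sep}(A)/2$. Thus one $\varepsilon$-universal matrix shows that $\varepsilon_k(A)\le\varepsilon$ for all $A$.

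We begin with the sparsity level of [1].

**Theorem 3 (Universal Matrices, Hyperplane Case):** Let $1\le k<n$, $m=k+1$, and $\ell=\log_2(2M)$. There is a $(32\ell^4/M)$-universal $m\times n$ matrix.

*Proof:* *Step 1: Subset sums.* We find an integer $P\ge M/(2\ell)^4$ and residues $z_1,\dots,z_n$ whose sums over supports cover $\mathbb Z_P$. The argument adapts the method of Erdős and Rényi [14] to sums with a prescribed number of terms. Passing to complements, we may assume in this step that $k\le n/2$. We may also assume that $M>(2\ell)^4$, since otherwise $P=1$ works.

Start with $(n',k')=(n,k)$. Set aside a block of $\beta=\lfloor n'/k'\rfloor$ indices, and replace $(n',k')$ by $(n'-\beta,k'-1)$. This preserves $n'\ge2k'$, so $\beta\ge2$. Moreover,

$$\frac{\beta\binom{n'-\beta}{k'-1}}{\binom{n'}{k'}}=\frac{\beta k'}{n'}\prod_{j=1}^{k'-1}\left(1-\frac{\beta-1}{n'-j}\right)\ge\frac2{3e}>\frac18,$$

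because each factor in the product is at least $1-1/k'$.

Repeat until the product $\Pi$ of the block sizes reaches $\ell$, or until $k'=0$. If $s$ blocks have been formed, then $2^s<2\ell$. The final value $M_0=\binom{n'}{k'}$ therefore satisfies

$$M/(2\ell)^3\le M_0\Pi\le M.$$

This shows that $\Pi\ge\ell$ even when $k'=0$. Put $P=\lfloor M_0\Pi/\ell\rfloor$, so that $M/(2\ell)^4\le P\le M$.

Choose the $n'$ residues outside the blocks independently and uniformly. If $k'\ge1$, their $M_0$ sums of $k'$ terms are uniform and pairwise independent. By the second moment inequality, some choice leaves uncovered a fraction at most

$$(1+M_0/P)^{-1}\le(1+\ell/\Pi)^{-1}\le2^{-\ell/\Pi}$$

of $\mathbb Z_P$. The same bound holds for the single empty sum when $k'=0$.

Now add the blocks one at a time, using exactly one term from each. A block of $\beta$ independent uniform residues changes an uncovered fraction $u$ to $u^\beta$ in expectation. Suitable choices therefore leave a fraction at most $2^{-\ell}<1/P$ uncovered. This fraction must be zero.

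*Step 2: Hyperplanes.* Perturb the angles $t_j=\pi z_j/P$ slightly so that they are distinct modulo $\pi$. Modulo $\pi$, their sums over supports still come within $1.6/P$ of every angle.

Let $w(t)\in\mathbb R^{k-1}$ list the functions $\cos jt$ and $\sin jt$ for $j=k-2,k-4,\ldots\ge0$, omitting $\sin0$. For $\eta>0$, take the columns

$$b_j=(w(t_j),\ \eta\cos kt_j,\ \eta\sin kt_j).$$

The coordinate functions form a basis of the forms of degree $k$ in $(\cos t,\sin t)$. By the Vandermonde determinant, any $k+1$ of the columns are independent. For each support $J$, there is a vector $c_J$, independent of $\eta$, such that

$$2^{k-1}\prod_{j\in J}\sin(t-t_j)=\cos(kt-\phi_J)+\langle c_J,w(t)\rangle,\qquad\phi_J=\frac{k\pi}2+\sum_{j\in J}t_j.$$

The columns in $J$ therefore span the hyperplane with normal $(\eta c_J,\cos\phi_J,\sin\phi_J)$.

Given a unit vector $x$, choose $J$ so that $(\cos\phi_J,\sin\phi_J)$ is within angle $1.6/P$ of being orthogonal to the last two coordinates of $x$. The distance from $x$ to this hyperplane is at most $1.6/P+\eta\max_J\|c_J\|$. For small $\eta$, this is at most $2/P\le32\ell^4/M$. ■

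The matrix just constructed is badly conditioned, which the models of [1] and [2] permit. When $n$ is large, a typical matrix is universal as well.

**Theorem 4 (Universality of Random Matrices):** Let $n>\lambda^{50q}$ and $\varepsilon=(\lambda^3\ln n/M)^{1/q}$. A random $A$ is $2\varepsilon$-universal with probability at least $1-1/n$.

*Proof:* Since $\varepsilon^q\le1/n$, we have $\varepsilon\le1/2$. Fix a unit vector $x$. Let $E_J$ be the event that $d(x,V_J)\le\varepsilon$ and that $d(x,V_Q)\ge\lambda^{-3}$ for every $(k-1)$-subset $Q$ of $J$.

The law $\mathrm{Beta}(q/2,k/2)$ is stochastically at most $\mathrm{Beta}(q/2,1)$, so the first requirement has probability at least $\varepsilon^q$. When it holds, the projection of $x$ on $V_J$ has norm at least $1/2$. Given $V_J$, each $V_Q$ is a uniform hyperplane in $V_J$. By (4), the second requirement then fails with probability at most $2k\lambda^{-2}\le1/2$. Hence

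$$\mu:=\sum_J\mathbb P(E_J)\ge\tfrac12\lambda^3\ln n.$$

Write $J\sim J'$ for distinct intersecting supports. This defines a dependency graph for the events. Janson's form of Suen's inequality [15] states that no $E_J$ occurs with probability at most $\exp(-\mu+\Gamma e^{2\gamma})$, where

$$\Gamma=\sum_{\{J,J'\}:J\sim J'}\mathbb P(E_J\cap E_{J'}),\qquad\gamma=\max_J\sum_{J'\sim J}\mathbb P(E_{J'}).$$

By (5), both $\mathbb P(E_{J'})$ and $\mathbb P(E_{J'}\mid E_J)$ are at most $(\lambda^4\varepsilon)^q$. Therefore $\gamma$ and $\Gamma/\mu$ are at most

$$(k^2M/n)(\lambda^4\varepsilon)^q\le\lambda^{4q+5}(\ln n)/n\le1/10.$$

Thus $x$ fails to be $\varepsilon$-fitted with probability at most $e^{-\mu/2}\le n^{-\lambda^3/4}$. A union bound over an $\varepsilon$-net of size at most $(3/\varepsilon)^m\le n^{m^2}$ completes the proof. ■

In the range of Theorem 4, noise can remove all information about $A$. Let $X$ list each point of a fixed $\varepsilon$-net of the sphere $N_0$ times. Any $N_0$ prescribed unit mixtures $As$ can be assigned to distinct columns of $X$ within distance $\varepsilon$. If $A$ is $2\varepsilon$-universal, every remaining column is within $2\varepsilon$ of a $k$-sparse mixture. So $X=AS+E$ with arbitrarily rich sources and noise columns of norm at most $2\varepsilon$, although $X$ does not depend on $A$.

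**Theorem 5 (Universal Matrices, General Case):** For all $2\le k<m<n$, there is an $\varepsilon$-universal $m\times n$ matrix with

$$\varepsilon\le\min\{m^C(\ln n)^{1/q},\,C_m\}\,M^{-1/q},$$

all of whose $m\times m$ submatrices are nonsingular. In particular, (1) holds.

*Proof:* By compactness of the sphere, a sufficiently small perturbation of an $\varepsilon$-universal matrix is $2\varepsilon$-universal. We may therefore ignore the nonsingularity requirement. We may also use fewer than $n$ columns.

*First bound.* Take $\lambda=\max(m,1000)\le m^7$ and $q_0=\lfloor\ln n/(200\ln\lambda)\rfloor$. If $q_0\ge q$, apply Theorem 4. Otherwise write $q=\sum_lq_l$, with $q_l=1$ if $q_0=0$ and $q_0\le q_l<2q_0$ if $q_0\ge1$. In both cases $n^{1/q_l}\le\lambda^{400}$. Put

$$k_l=\lfloor kq_l/q\rfloor,\quad e_l=\lfloor(n-k)q_l/q\rfloor,\quad n_l=k_l+e_l,\quad M_l=\binom{n_l}{k_l}.$$

For sparsity $k_l$, there is a $(k_l+q_l)\times n_l$ matrix that is $\lambda^CM_l^{-1/q_l}$-universal:

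- If $k_l\le1$, then $M_l\le n$, and it suffices to note that every matrix is $1$-universal.
- If $k_l\ge2$ and $q_0=0$, use Theorem 3, where $\ell\le n+1\le\lambda^{201}$.
- If $k_l\ge2$ and $q_0\ge1$, use Theorem 4, which applies because $n_l\ge\sqrt n>\lambda^{50q_l}$.

As in [8], combine these matrices block-diagonally. Add an identity block of size $k-\sum_lk_l$. The result has $m$ rows and at most $n$ columns. At sparsity $k$, its relative error is at most the largest relative error of a block.

It remains to compare $M_l$ with $M$. The function $F(x,y)=(x+y)^{x+y}/(x^xy^y)$ increases in each variable and satisfies $F(tx,ty)=F(x,y)^t$. For positive integers,

$$\binom{x+y}x\le F(x,y)\le(x+y+1)\binom{x+y}x.$$

Consequently,

$$M^{q_l/q}\le F(k_l+1,e_l+1)\le(n_l+3)(n_l+2)M_l\le n^3M_l.$$

Thus $M_l^{-1/q_l}\le\lambda^{1200}M^{-1/q}$, which proves the first bound.

*Second bound.* Write $\mathbb R^m=\mathbb R^k\times\mathbb R^q$, and let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^k$. For an integer $\beta\ge2$, take the columns

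$$(\mathbf e_i,\beta^{-i}z),\qquad1\le i\le k,\quad z\in\{-\beta,\dots,\beta\}^q.$$

Let $x=(u,y_0)\in[1,2]^k\times[-1,1]^q$. For $i=1,\dots,k$, let $z_i$ be an integer vector nearest to $\beta^iy_{i-1}/u_i$, and put $y_i=y_{i-1}-u_i\beta^{-i}z_i$. By induction, $\|z_i\|_\infty\le\beta$ and $\|y_i\|_\infty\le\beta^{-i}$. Hence $\sum_iu_i(\mathbf e_i,\beta^{-i}z_i)$ approximates $x$ with relative error at most $\sqrt q\,\beta^{-k}$.

The cone generated by this box has nonempty interior, so some number $c_m$ of rotated copies of it cover $\mathbb R^m$. Use the corresponding rotated columns, and take the largest $\beta$ with $c_mk(2\beta+1)^q\le n$. The error is at most $C_mn^{-k/q}\le C_mM^{-1/q}$. If no $\beta\ge2$ is available, then $n$ is bounded in terms of $m$, and enlarging $C_m$ suffices. ■

## IV. Examples

### A. Fixed Number of Sensors

For fixed $m$, no matrix has a margin larger than a constant times $n^{-k/(m-k)}$. A random matrix attains this order with any prescribed probability below one. At the sparsity level of [1], the order is $n^{-(m-1)}$, which is $n^{-2}$ for three sensors. For $m\ge4$, allowing one fewer active source raises it to $n^{-(m-2)/2}$.

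### B. Twice as Many Sources as Sensors

Let $n=2m$. For fixed $q$, the best margin is $4^{-m/q}$ up to factors polynomial in $m$, and a random matrix attains it. Thus, with $m-1$ active sources, identification requires a signal-to-noise ratio that grows by about 12 dB per sensor, whatever the mixing matrix.

For $k\ge m/2$ we have $\ln M=\Theta(m)$, and for $k<m/2$ we have $M^{1/q}\le16$. It follows that the best margin is at least inverse polynomial in $m$ exactly when $m-k=\Omega(m/\ln m)$.

## V. Conclusion

We determined the optimal worst-case noise margin of underdetermined SCA for every sparsity level $2\le k<m$. It is $\binom nk^{-1/(m-k)}$, up to a factor polynomial in $m$ and logarithmic in $n$, and up to a constant for fixed $m$. Random matrices remain identifiable almost up to the noise level at which one matrix fits arbitrary data. The identifiability at $k=m-1$ studied in [1] is therefore stable for random matrices, but when $n=2m$ no matrix tolerates more than exponentially small noise. These results concern identifiability with a known number of sources, and they do not provide an efficient algorithm.
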